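# A Second-Moment Threshold for Dense Weighted Instances of MIN-UNCUT and Related Minimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

MAX-CUT has a polynomial time approximation scheme (PTAS) whenever the empirical distributions of the weights are uniformly integrable. We find the corresponding criterion for dense minimization problems. It is expressed by a single number attached to the distribution $F$ of the weight $X$ of a random constraint:

$$\kappa(F)=\sup_{s,\rho>0}\ \min\{\rho\Pr[X\le s],\ \rho^2\Pr[X\ge\rho s]\}.$$

Everywhere-dense fragile constraint problems of fixed arity and alphabet have a randomized $(1+\epsilon)$-approximation running in time $2^{\tilde O(\kappa/\epsilon^4)}$ times a polynomial, however the weights are placed. We prove a converse for MIN-UNCUT (at densities up to $1/2$), the Gale–Berlekamp game, and all fragile Boolean predicates with negations, including Nearest Codeword. Under a non-uniform, almost-everywhere form of the Satisfiability Hypothesis, this characterizes the families of distributions on which these problems have approximation schemes of nearly polynomial running time. For weights with power tail bounds of exponents $\alpha$ at infinity and $\beta$ at zero, and assuming only $\mathcal{NP}\not\subseteq\mathcal{BPP}$, they have a randomized PTAS exactly when $2/\alpha+1/\beta\le1$.

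# 1 Introduction

Arora, Karger and Karpinski [AKK95] and Fernandez de la Vega [FV96] gave approximation schemes for dense unweighted instances of MAX-CUT. Fernandez de la Vega and Karpinski [FK97] then asked which distributions of weights keep the problem approximable. They called a family of distributions *dense* if the law of large numbers holds uniformly on it, which amounts to uniform integrability after scaling the means to 1. They obtained a PTAS on dense families, and hardness on non-dense families under some growth conditions. Their paper ends by asking whether this notion of density also governs the other MAX-SNP-hard problems.

The theory of dense instances has a second half, concerning minimization. Here an additive approximation is not enough, because the optimum may be a vanishing fraction of the total weight. PTASs are known when every variable occurs in a constant fraction of its possible constraints. Examples are MIN-$r$SAT and Nearest Codeword [BFK03], and correlation clustering with two clusters [GG06]. Karpinski and Schudy [KS09] unified these results, and added the Gale–Berlekamp game and unique games with a fixed alphabet, through the notion of a *fragile* constraint. Without fragility, such instances can be hard even when unweighted [BFK03].

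Less is known with weights. The scheme of [KS09] requires the largest weight to be at most a constant multiple of the average weight at each variable. The spectral method of Guruswami and Sinop [GS11] handles MIN-UNCUT on graphs with few eigenvalues of large modulus. This includes everywhere-dense graphs whose weights are at least 1 and have bounded second moment. Recent work on complete instances, such as [CFLL26], treats more predicates but is unweighted. On the negative side, a very large ratio between two weights simulates missing constraints; see [CX26] for correlation clustering. We know of no earlier criterion separating the easy distributions from the hard ones.

We give such a criterion. Uniform integrability says that a small fraction of the weights cannot outweigh a *fixed* fraction of the total. For minimization, the comparison has to be made at every scale:

> *For each $x$, the heaviest fraction $x^2/K$ of the weights must not outweigh the lightest fraction $x$.*

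The reason is that a fraction $x$ of the variables meets a fraction of order $x$ of the constraints, while only a fraction of order $x^2$ contains two of these variables. The least admissible $K$ is $\kappa(F)$, up to a constant factor.

We prove that $\tilde O(\kappa(F))$ suffices as the exponent of the running time for all everywhere-dense fragile problems of fixed arity and alphabet. For the Boolean problems listed in section 2, we also prove that *every* distribution $F$ can carry an arbitrary instance of MIN-UNCUT with $\Omega(\kappa(F))$ edges. The criterion is the same for all arities.

For example, let the weights be at least 1 with $\Pr[X\ge t]\le t^{-\alpha}$. MAX-CUT has a PTAS as soon as $\alpha>1$. Unless $\mathcal{NP}\subseteq\mathcal{BPP}$, our minimization problems have a randomized PTAS if and only if $\alpha\ge2$. For these MAX-SNP-hard problems, therefore, the question of [FK97] has a negative answer even when no weight is small.

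Sections 2 to 4 define $\kappa$, compute it on examples, and relate it to the condition displayed above. Section 5 gives the approximation scheme. Sections 6 and 7 prove the hardness results and the resulting characterizations. Section 8 lists some open questions.

# 2 Definition of a Min-Dense Family

Fix integers $r,q\ge2$ and a real $0<\delta\le1$. Constants implied by $O(\cdot)$ may depend on these three numbers.

An *instance* $I$ has a set $V$ of $n$ variables, each with $q$ possible values, and a set $E$ of $m$ distinct $r$-subsets of $V$. Each $e\in E$ carries a constraint on its variables and a positive rational weight $w_e$. We write $\varphi_e(z)=1$ if the assignment $z$ violates this constraint, and $\varphi_e(z)=0$ otherwise. The aim is to minimize

$$\mathrm{cost}(z)=\sum_{e\in E}w_e\varphi_e(z).$$

The minimum is denoted by $\mathrm{Opt}(I)$ and the input length by $|I|$.

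The instance is *fragile* [KS09] if changing any one variable of a satisfied constraint always violates it. It is *$\delta$-dense*, or everywhere-dense, if each variable lies in at least $\delta\binom{n-1}{r-1}$ constraints. It is *complete* if this holds with $\delta=1$.

Our algorithm applies to all fragile $\delta$-dense instances. Our hardness results apply to each of the following *basic problems*, all of which are fragile and Boolean.

(a) MIN-UNCUT on $\delta$-dense graphs, for a fixed $\delta\le1/2$. Each edge $uv$ carries the constraint $z_u\ne z_v$.

(b) The Gale–Berlekamp game. Each edge $uv$ of $K_{n/2,n/2}$ carries an equation $z_u+z_v=c_{uv}\pmod 2$.

(c) MIN($P$) on complete instances. Here $P\subseteq\{0,1\}^r$ is any non-empty set with no two points at Hamming distance 1, and each constraint requires an $r$-tuple of literals to lie in $P$.

In (c), parity gives $r$-ary Nearest Codeword, which for $r=2$ is correlation clustering with two clusters. A single point gives MIN-$r$SAT.

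The *weight distribution* $F$ of an instance is the law of the weight $X$ of a uniformly chosen $e\in E$. Absent constraints are not counted. All distributions below have finite positive rational support and rational probabilities. We write $D=D(F)$ for the least common denominator of the probabilities, and $|F|$ for $D$ plus the total bit length of the support values. An instance with distribution $F$ satisfies $|F|\le2|I|$.

As in [FK97], a family $\mathcal F$ of distributions stands for the set of all instances, of every order, whose weight distribution lies in $\mathcal F$.

**Definition 1** *The dispersion of $F$ is*

$$\kappa(F)=\sup_{s,\rho>0}\ \min\{\rho\Pr[X\le s],\ \rho^2\Pr[X\ge\rho s]\}. \tag{1}$$

The dispersion is invariant under scaling. Lowering $s$ and raising $\rho s$ to the nearest support values does not decrease either term. Hence the supremum is attained at a pair of support values and is computable in polynomial time.

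**Definition 2** *A family $\mathcal F$ is min-dense if, for every $\gamma>0$, the ratio $\kappa(F)/(\log|F|)^{1+\gamma}$ is bounded on $\mathcal F$.*

All our approximation algorithms are randomized and succeed with probability at least $2/3$. A PTAS is *efficient* if it runs in time $f(\epsilon)|I|^{O(1)}$. A running time is *nearly polynomial* if it is at most $\exp((\log|I|)^{1+o(1)})$.

# 3 The Dispersion of Some Families

If both terms in (1) are non-zero, then $\rho\le w_{\max}/w_{\min}$. Thus $\kappa(F)\le w_{\max}/w_{\min}$. The dispersion can, however, stay bounded when this ratio does not.

For $\alpha,\beta\in(0,\infty]$ and $A\ge1$, let $\mathcal F(\alpha,\beta,A)$ consist of the distributions satisfying

$$\Pr[X\ge t]\le At^{-\alpha}\quad(t>1),\qquad \Pr[X\le s]\le As^{\beta}\quad(0<s<1).$$

Here $\alpha=\infty$ means $X\le1$, $\beta=\infty$ means $X\ge1$, and $1/\infty=0$.

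**Proposition 1** *If $2/\alpha+1/\beta\le1$, then $\kappa\le A$ on $\mathcal F(\alpha,\beta,A)$. Otherwise, given an integer $K$, one can compute in time $K^{O(1)}$ a member $F$ of this family with $\kappa(F)\ge K$ and $|F|\le K^{O(1)}$.*

PROOF Suppose that both terms in (1) exceed $A$. Then $\rho>1$, $s\ge\rho^{-1/\beta}$ and $\rho s\le\rho^{2/\alpha}$. Each of the last two inequalities is strict if its parameter, $\beta$ or $\alpha$, is finite. The parameters cannot both be infinite, since $\rho>1$. Hence $1-1/\beta<2/\alpha$, which proves the first claim.

Now let $2/\alpha+1/\beta>1$. Increasing $\alpha$ or $\beta$ shrinks the family, so we may assume that $\alpha>1$ and that $1/\alpha$ and $1/\beta$ are rational. Put

$$u=\frac{1-1/\alpha}{1+1/\beta}.$$

Then $0<u<1/2$ and $1/\alpha+u/\beta=1-u$. For large $i$, let $F_i$ put mass $2^{-\lceil ui\rceil}$ at $s=2^{-\lfloor ui/\beta\rfloor}$, mass $2^{-i}$ at $t=2^{\lfloor i/\alpha\rfloor}$, and the remaining mass at 1. This distribution belongs to the family, and $|F_i|=O(2^i)$. Taking $\rho=t/s\ge2^{(1-u)i}/4$ in (1) gives $\kappa(F_i)\ge2^{(1-2u)i}/16$. □

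Thus uniform weights ($\alpha=\infty$, $\beta=1$) and Pareto weights of index 2 ($\alpha=2$, $\beta=\infty$) both lie on the boundary, and both have bounded dispersion. Gaussian tail bounds give slowly growing dispersion.

**Proposition 2** *If $\Pr[X\le s]\le As$ and $\Pr[X\ge t]\le Ae^{-t^2/2}$ for all $s,t>0$, then $\kappa(F)\le A\sqrt{2\ln(AD)}$.*

PROOF Whenever the second term in (1) is non-zero, the first is at most $A\rho s\le Aw_{\max}$. The value $w_{\max}$ has probability at least $1/D$, so $w_{\max}\le\sqrt{2\ln(AD)}$. □

# 4 A Characterization of the Dispersion

Take $m$ weights with distribution $F$, and let $Q(y)$ be the $\lceil ym\rceil$-th smallest. Put

$$L(x)=m\int_0^xQ(y)\,dy,\qquad H(p)=m\int_{1-p}^1Q(y)\,dy,$$

with $H(p)=H(1)$ for $p>1$. A set of at least $xm$ constraints weighs at least $L(x)$. A set of at most $pm$ constraints weighs at most $H(p)$.

**Theorem 1** *(i) If $K\ge\kappa(F)$, then for all $0<x\le1$ and $p>0$,*

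$$H(p)\le4(\theta+\sqrt\theta)\,L(x),\qquad\text{where }\theta=Kp/x^2. \tag{2}$$

*In particular, $H(x^2/(64K))\le L(x)$.*

*(ii) If $H(x^2/K)\le L(x)$ for all $0<x\le1$, then $\kappa(F)<4K$.*

PROOF (i) Let $s=Q(x/2)$. Then $\Pr[X\le s]\ge x/2$ and $L(x)\ge msx/2$. For $0<y<1$ we have $\Pr[X\ge Q(1-y)]\ge y$. With $\rho=Q(1-y)/s$, definition (1) gives $\min\{\rho x/2,\rho^2y\}\le K$. Hence

$$Q(1-y)\le s\left(2K/x+\sqrt{K/y}\right).$$

Integration over $0<y<\min\{p,1\}$ gives $H(p)\le2msx(\theta+\sqrt\theta)$, and (2) follows.

(ii) Suppose that both terms in (1) are at least $4K$. Put $x=2K/\rho$. Then $x\le\Pr[X\le s]$ and $x^2/K\le\Pr[X\ge\rho s]$. So $L(x)\le msx$, whereas $H(x^2/K)\ge m\rho sx^2/K=2msx$. This is a contradiction. □

# 5 An Approximation Scheme for Weighted Fragile Instances

**Theorem 2** *Fix $r,q,\delta$. Let $I$ be a fragile $\delta$-dense instance with weight distribution $F$, and put $K=\max\{2,\kappa(F)\}$. For $0<\epsilon<1$, a randomized algorithm finds an assignment of cost at most $(1+\epsilon)\mathrm{Opt}(I)$ in time*

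$$2^{O(K\epsilon^{-4}\log^8(K/\epsilon))}\,|I|^{O(1)}.$$

*The degree of the polynomial does not depend on $\epsilon$ or $F$.*

Like [KS09], we first find an assignment close to an optimal one and then isolate the variables whose values are still in question. With unbounded weights, these variables may interact through a weight much larger than the optimum. A block of them may even look locally correct and be wrong as a whole.

We deal with them by a damped best-response process, started at the unknown optimum and simulated by exhaustive sampling [AKK95, FV96]. The idea of gradually replacing the optimum by computed values comes from [GGR96, MS08]. Here the error of each step is charged to the current cost rather than to the total weight.

## 5.1 The scale of an instance

We may assume $n\ge2r$. Let $d_v=\sum_{e\ni v}w_e$ and $\mathrm{vol}(B)=\sum_{v\in B}d_v$. Let $b_z(v,a)$ be the weight of the constraints containing $v$ that are violated when $z_v$ is replaced by $a$. Fragility and double counting give

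$$b_z(v,a)+b_z(v,a')\ge d_v\quad(a\ne a'),\qquad\sum_vb_z(v,z_v)=r\,\mathrm{cost}(z). \tag{3}$$

We have $m\ge\delta\binom nr$. Hence, for $j\le r$, a set of $j$ variables lies in $O(m/n^j)$ constraints.

Fix an optimal assignment $z^*$. Suppose for now that we know a number $C>0$ with $\mathrm{Opt}(I)\le C\le L(1)$, and define the *scale* $x\in(0,1]$ by

$$L(x)=C.$$

Since $L$ is strictly increasing, $z^*$ violates at most $xm$ constraints.

A set $B$ of variables meets at least $\delta|B|m/n$ constraints, so

$$\mathrm{vol}(B)\ge L(\delta|B|/n). \tag{4}$$

The function $L$ is convex and vanishes at 0. Thus $L(x')\ge(x'/x)C$ for $x'\ge x$, and (4) yields

$$|B|\le\frac{xn}{\delta}\max\{1,\mathrm{vol}(B)/C\}. \tag{5}$$

## 5.2 Locating the undecided variables

Put $\sigma=10xn/\delta$. The first lemma is the usual voting argument, and it ignores the weights.

**Lemma 1** *In polynomial time one can compute a list of assignments which, with probability at least $1/2$, contains some $y$ differing from $z^*$ in at most $\sigma$ variables.*

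PROOF Call $v$ bad if $z^*$ violates more than a tenth of the constraints containing $v$, counted without weights. The number of bad variables is at most $10rxm/(\delta\binom{n-1}{r-1})\le\sigma$.

Draw $O(\log n)$ independent uniform $(r-1)$-sets $A_i$. For each of the $n^{O(1)}$ assignments to their union, add to the list the following assignment. Each $v$ takes a value violating the fewest of those constraints $A_i\cup\{v\}$ which belong to $E$, counted with multiplicity.

Consider the trial in which the $A_i$ receive their values in $z^*$, and let $v$ not be bad. Put $Z_i=1$ if $A_i\cup\{v\}$ is a constraint satisfied by $z^*$, $Z_i=-1$ if it is one violated by $z^*$, and $Z_i=0$ otherwise. Then $\mathbf EZ_i\ge\frac8{10}\cdot\frac\delta2$. By Hoeffding's inequality, $\sum_iZ_i>0$ with probability at least $1-1/(2n)$.

In that event $z_v^*$ violates fewer than half of the sampled constraints. By fragility, every other value violates more than half. A union bound over $v$ completes the proof. □

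Fix such a $y$.

**Lemma 2** *From $y$ and $C$ one can compute in polynomial time a set $T$ of variables with the following properties:*

*(i) $z^*$ agrees with $y$ outside $T$;*

*(ii) $|T|=O(Kxn)$;*

*(iii) the constraints with at least two variables in $T$ have total weight $O(K^3C)$.*

PROOF Put $\mu=\lfloor\sigma\binom{n-2}{r-2}\rfloor=O(xm/n)$. Call $v$ *concentrated* if some set of at most $\mu$ constraints containing $v$ weighs at least $d_v/8$. Call $v$ *doubtful* if $b_y(v,y_v)\ge d_v/4$. Let $T$ be the set of variables of either kind.

At most $\mu$ constraints contain both $v$ and another variable on which $y$ and $z^*$ differ. So, if $v$ is not concentrated,

$$|b_y(v,a)-b_{z^*}(v,a)|<d_v/8\quad\text{for all }a. \tag{6}$$

For $v\notin T$ this gives $b_{z^*}(v,y_v)<3d_v/8$. By (3), every other value $a$ has $b_{z^*}(v,a)>5d_v/8$. Optimality forces $z_v^*=y_v$, proving (i).

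Suppose that $v$ is doubtful, is not concentrated, and has $y_v=z_v^*$. Then (6) gives $b_{z^*}(v,z_v^*)\ge d_v/8$. By (3) these variables have volume at most $8rC$, and by (5) there are $O(xn)$ of them. At most $\sigma$ further variables have $y_v\ne z^*_v$.

It remains to bound the set $B$ of concentrated variables. Write $|B|=\omega n>0$. The sets witnessing their concentration contain $O(\omega x)m$ constraints in all. By (4), these constraints weigh at least $\mathrm{vol}(B)/(8r)\ge L(\delta\omega)/(8r)$. Apply (2) with $\delta\omega$ in place of $x$. We obtain

$$4(\theta+\sqrt\theta)\ge\frac1{8r}\quad\text{with }\theta=O(Kx/\omega).$$

Hence $\omega=O(Kx)$, proving (ii).

Finally, the constraints in (iii) number $O(|T|^2m/n^2)=O(K^2x^2)m$. Apply (2) with $\theta=O(K^3)$. □

## 5.3 Damped best response

Call an assignment *admissible* if it agrees with $y$ outside $T$. Let $0<\eta\le1/4$, and put

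$$k=c_1K/\eta^3,\qquad\pi=\min\{1,k/(xn)\},$$

where $c_1$ is a sufficiently large constant. Let $J$ be the least odd integer with $J\ge\log_2(K/\eta)$; thus $J\ge3$. A *sample* is a random subset of $T$ containing each element independently with probability $\pi$.

**Lemma 3 (Sampling Lemma)** *Let $z$ be admissible. From the restrictions of $z$ to $J$ independent samples, one can compute in polynomial time estimates $\tilde b(v,a)$, for all $v\in T$ and all $a$, such that*

$$|\tilde b(v,a)-b_z(v,a)|\le\eta d_v+\xi_v.$$

*Here the $\xi_v$ are non-negative random variables with $\mathbf E\sum_{v\in T}\xi_v=O(\eta C)$.*

The proof is in the Appendix.

One *round* transforms an admissible $z$ into an admissible $z'$ as follows.

1. Draw $J$ samples and compute the estimates of Lemma 3.
2. For each $v\in T$, let the *proposal* $a_v$ minimize $\tilde b(v,\cdot)$, breaking ties by a fixed order of the values.
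3. Declare each $v\in T$ *active* independently with probability $\eta$. Give each active variable its proposal, and leave the others unchanged.

**Lemma 4** *One round satisfies*

$$\mathbf E\,\mathrm{cost}(z')\le\mathrm{cost}(z)+O(\eta^2)(\mathrm{cost}(z)+C).$$

*The expected number of variables that change is $O(\eta xn)(1+\mathrm{cost}(z)/C)$.*

PROOF Condition on the samples. Let $Y=\{v\in T:a_v\ne z_v\}$ and $\Xi=\sum_{v\in T}\xi_v$. For $v\in Y$ put $\Delta_v=b_z(v,a_v)-b_z(v,z_v)$. By (3) and the choice of $a_v$,

$$d_v-2b_z(v,z_v)\le\Delta_v\le2\eta d_v+2\xi_v. \tag{7}$$

Since $\eta\le1/4$, it follows that $d_v\le4b_z(v,z_v)+4\xi_v$. Summing over $Y$ gives

$$\mathrm{vol}(Y)\le4r\,\mathrm{cost}(z)+4\Xi. \tag{8}$$

Consider a constraint with $j\ge1$ variables in $Y$. A given one of them is the only active one among the $j$ with probability $\eta(1-\eta)^{j-1}$, which is within $(j-1)\eta^2$ of $\eta$. Two or more are active with probability at most $\binom j2\eta^2$. Summing over the constraints meeting $Y$ and using (7), we bound the conditional expected increase of the cost by

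$$\eta\sum_{v\in Y}\Delta_v+2r^2\eta^2\mathrm{vol}(Y)\le(2+2r^2)\eta^2\mathrm{vol}(Y)+2\eta\Xi.$$

The first claim follows from (8) and $\mathbf E\,\Xi=O(\eta C)$. The expected number of changes is $\eta\mathbf E|Y|$, so the second claim follows from (5) and (8). □

## 5.4 Proof of Theorem 2

It suffices to obtain the ratio $1+O(\epsilon)$ for sufficiently small rational $\epsilon$. Put

$$\Lambda=\lceil\ln(K^3/\epsilon)\rceil,\qquad\eta=\epsilon/\Lambda,\qquad\ell=\lceil\Lambda/\eta\rceil.$$

*An ideal process.* Start from $z^0=z^*$, which is admissible by Lemma 2. Perform $\ell$ rounds with independent randomness, obtaining $z^1,\dots,z^\ell$.

By Lemma 4, each round multiplies $\mathbf E\,\mathrm{cost}(z^t)+C$ by at most $1+O(\eta^2)$. Since $\eta^2\ell\le2\epsilon$, we have for all $t\le\ell$

$$\mathbf E\,\mathrm{cost}(z^t)\le\mathrm{Opt}(I)+O(\epsilon C).$$

The second part of Lemma 4 then gives

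$$\mathbf E|\{v:z_v^t\ne y_v\}|\le\sigma+O(\eta\ell xn)=O(\Lambda xn). \tag{9}$$

Let $Z$ be the set of variables of $T$ that were never active. They still hold their values from $z^*$, so we reset them. For $v\in T$, let $f_v(a)$ be the violated weight among the constraints whose only variable in $T$ is $v$, when $v$ has value $a$ and the other variables follow $y$. Give each $v\in Z$ the first value minimizing $f_v$, and call the resulting assignment $\bar z$.

This reset increases the cost by at most the weight of the constraints that meet $Z$ and have at least two variables in $T$. Each $v\in T$ lies in $Z$ with probability $(1-\eta)^\ell\le\epsilon/K^3$. By Lemma 2(iii),

$$\mathbf E\,[\mathrm{cost}(\bar z)-\mathrm{Opt}(I)]=O(\epsilon C). \tag{10}$$

*Simulation.* The samples and the active sets can be drawn without knowing $z^*$. Once they are drawn, $\bar z$ is determined by the restrictions of each $z^{t-1}$ to the samples of round $t$. Indeed, these restrictions determine all proposals, and each variable of $T\setminus Z$ ends with its proposal from the last round in which it was active.

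Call an occurrence of a variable in one of the $\ell J$ samples a *position*. By Lemma 2(ii), the expected number of positions is $O(\ell JkK)$.

Call a position of round $t$ *marked* if $z^{t-1}$ differs there from $y$. The samples of round $t$ are independent of $z^{t-1}$. By (9), the expected number of marked positions is therefore $O(\ell Jk\Lambda)$.

By Markov's inequality, with probability at least $1/2$ these two counts and the non-negative excess in (10) are all at most six times their stated bounds.

The algorithm draws the samples and the active sets, and stops if there are too many positions. Otherwise it tries every way of marking $O(\ell Jk\Lambda)$ positions and giving them values. For each choice it computes the resulting $\bar z$, and it keeps the cheapest.

We have $\ell=O(\Lambda^2/\epsilon)$, $J=O(\Lambda)$ and $k=O(K\Lambda^3/\epsilon^3)$. Hence the number of choices is

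$$O(\ell JkK)^{O(\ell Jk\Lambda)}=2^{O(K\Lambda^8/\epsilon^4)}.$$

*Removing the guesses.* Run this procedure for every $y$ in the list of Lemma 1 and every $C=2^{-i}L(1)$, $i\ge0$, down to the first value below $w_{\min}$. There are polynomially many such pairs.

If $\mathrm{Opt}(I)>0$, one value of $C$ lies between $\mathrm{Opt}(I)$ and $2\,\mathrm{Opt}(I)$, and we obtain the ratio $1+O(\epsilon)$. If $\mathrm{Opt}(I)=0$, the last value gives a cost $O(\epsilon C)<w_{\min}$, which must be 0. The success probability is at least $1/4$, and repetition raises it to $2/3$. □

# 6 Hardness on Distributions of Large Dispersion

For an unweighted simple graph $G$, let $\mathrm{unc}(G)$ be the least number of edges left uncut by a cut. The next theorem needs no assumption on the shape of $F$.

**Theorem 3** *For each basic problem there are constants $c_2$ and $\lambda\in\{0,2\}$ with the following property. Let $G$ have $g\ge1$ edges, let $0<\zeta\le1$, and suppose that $\kappa(F)\ge c_2g/\zeta^3$. In time polynomial in $|F|$, $g$ and $1/\zeta$, one can construct an instance $I$ with weight distribution exactly $F$, and a number $U>0$, such that:*

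*(i) $\mathrm{Opt}(I)\le U(\mathrm{unc}(G)+\lambda g+\zeta g)$;*

*(ii) from any assignment $z$ one can compute in polynomial time a cut of $G$ leaving at most $\mathrm{cost}(z)/U-\lambda g$ edges uncut.*

*For MIN-UNCUT, the Gale–Berlekamp game and Nearest Codeword, $\lambda=0$.*

An arbitrary family may be very thin, or not even computable. To cover all families without the growth conditions of [FK97], we use the following assumption.

**Hypothesis SH\*** *For every $\gamma>0$ and all sufficiently large $N$, deciding the satisfiability of 3-CNF formulas with $N$ clauses requires circuits of size at least $2^{N^{1-\gamma}}$.*

This is the non-uniform, almost-everywhere form of the Satisfiability Hypothesis of Stearns and Hunt [SH90]. The recently reported algorithms refuting the Exponential Time Hypothesis take time $2^{N^{1-o(1)}}$ and are consistent with it; see [MIT26].

**Theorem 4** *Fix a basic problem, and let $\mathcal F$ be any family of distributions.*

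*(i) If $\mathcal F$ is min-dense, the problem has an approximation scheme on $\mathcal F$ with nearly polynomial running time for each fixed $\epsilon$. If $\kappa(F)=O((\log|F|)^{1-\gamma})$ on $\mathcal F$ for some $0<\gamma<1$, it has an efficient PTAS.*

*(ii) Assume SH\*. There is an absolute constant $\epsilon_0>0$ such that, if $\mathcal F$ is not min-dense, the ratio $1+\epsilon_0$ cannot be achieved on $\mathcal F$ in nearly polynomial time. Nor can it then be achieved in time $2^{\kappa(F)^{1-\gamma}}|I|^{O(1)}$ for any $\gamma>0$.*

For power tails we obtain an exact threshold for polynomial time, under a weaker assumption.

**Theorem 5** *Fix a basic problem and a family $\mathcal F(\alpha,\beta,A)$.*

*(i) If $2/\alpha+1/\beta\le1$, the problem has an efficient PTAS on this family.*

*(ii) If $2/\alpha+1/\beta>1$, it has no PTAS on this family unless $\mathcal{NP}\subseteq\mathcal{BPP}$. Moreover, for MIN-UNCUT, the Gale–Berlekamp game and Nearest Codeword, a polynomial time constant-factor approximation on this family would give one for MIN-UNCUT on all graphs.*

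Constant-factor approximation of general MIN-UNCUT is NP-hard under the Unique Games Conjecture [KKMO07]. An unconditional proof has been announced in [OA26].

## 6.1 An unweighted frame

We place a blown-up copy of $G$ on a small set of variables. Replication of vertices is also used in [FK97], and hiding a hard instance among auxiliary variables is a standard device (see, e.g., [CFLL26]). What we need from the construction is the count of the constraints of each type.

**Lemma 5** *For each basic problem there are constants $c\ge16$ and $\lambda$, with $\lambda$ as in Theorem 3, for which the following holds. Given $G$ with $g$ edges and integers $D\ge1$ and $\nu\ge cg$, one can construct in time polynomial in $D$ and $\nu$:*

- *an unweighted instance whose number $m$ of constraints is divisible by $D$;*
- *an integer $M\ge m/(c\nu^2)$;*
- *a partition of the constraints into main, border and outer ones.*

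*These satisfy:*

*(i) there are at most $cgm/\nu^2$ main constraints and at most $cgm/\nu$ border constraints;*

*(ii) some assignment violates no outer constraint and exactly $(\mathrm{unc}(G)+\lambda g)M$ main constraints;*

*(iii) from an assignment violating $\mu$ main constraints one can compute in polynomial time a cut of $G$ leaving at most $\mu/M-\lambda g$ edges uncut.*

PROOF Discard the isolated vertices of $G$. We treat MIN($P$) first. All additions of bit vectors are modulo 2.

*The binary instance.* For $\omega\in\{0,1\}^{r-2}$, consider the section $P_\omega=\{(a,b):(a,b,\omega)\in P\}$. Choose $\omega_0$ with a largest section, and call this section $R$. By fragility, each section is empty, a single point, or a parity class. Hence every section is contained in a translate of $R$.

We build a bipartite instance $G'$ whose left variables are the vertices of $G$. Its constraints have the form $(z_i,z_j)+c_{ij}\in R$, with $i$ on the left and $j$ on the right.

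If $|R|=2$, replace each edge $uv$ by a new right variable $p$ and the equations $z_u=p$, $z_v\ne p$. Put $\lambda=0$.

If $|R|=1$, replace each edge $uv$ by two new right variables $p,p'$ and the four conjunctions

$$z_u\wedge p,\qquad z_v\wedge\neg p,\qquad\neg z_u\wedge p',\qquad\neg z_v\wedge\neg p'.$$

Put $\lambda=2$.

In both cases, the best choice of the new variables violates $\lambda$ constraints if $uv$ is cut, and $\lambda+1$ otherwise. The instance $G'$ has at most $4g$ variables and $4g$ constraints, with at most one constraint on each pair.

*The frame.* Put $k=r!D$ and $n=k\nu$. Then $D$ divides $m=\binom nr$. Replace each variable of $G'$ by a *cloud* of $k$ variables. The clouds form the *core*, of size $n_0\le4gk\le n/4$. Add $n-n_0$ *outside* variables.

Take a constraint $ij$ of $G'$, variables $u,v$ in the clouds of $i,j$, and an $(r-2)$-set $B$ of outside variables, listed in a fixed order. For every such choice, include the *main* constraint

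$$(z_u,z_v,z_B)+(c_{ij},\omega_0)\in P.$$

On every other $r$-set, put a constraint satisfied by the all-zero assignment. Call it *border* if it meets the core, and *outer* otherwise.

Each constraint of $G'$ produces $M=k^2\binom{n-n_0}{r-2}=\Theta(m/\nu^2)$ main constraints. At most $rn_0m/n=O(gm/\nu)$ constraints meet the core. This proves (i) and the bound on $M$.

For (ii), copy an optimal assignment of $G'$ to the clouds, and set the outside variables to 0.

For (iii), choose uniformly and independently a representative of each cloud and a set $B$. This selects one main constraint for each constraint of $G'$, and on average $\mu/M$ of the selected constraints are violated. The method of conditional expectations finds a choice with at most that many.

For this choice, $P_{\omega_0+z_B}\subseteq R+(a,b)$ for some bits $a,b$. Add $a$ to the values of all left representatives, and $b$ to those of all right representatives. Each satisfied selected constraint now gives a satisfied constraint of $G'$. The left variables therefore define the required cut.

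*The other two problems.* For the Gale–Berlekamp game, use the parity instance $G'$ with $r=2$. Put its left and right clouds on opposite sides of $K_{n/2,n/2}$, and keep only the pairs joining the two sides. Now $m=n^2/4$.

For MIN-UNCUT, take $G'=G$ and $\lambda=0$. Start from $K_{n/2,n/2}$ and place the whole core on one side. The edges meeting the core are border edges, and the others are outer edges. For each edge of $G$, add as main edges all $k^2$ pairs between the two corresponding clouds. The minimum degree is at least $n/2$, and $m=n^2/4+gk^2$. For (ii), assign the outside vertices according to their side.

In both cases $D$ divides $m$, we have $M=k^2$, and the remaining arguments are unchanged. □

## 6.2 End of the proof of Theorem 3

It suffices to prove (i) with $4\zeta$ in place of $\zeta$. Put $K=8c^5g/\zeta^3$ and assume $\kappa(F)\ge K$. By (1), there are support values $s,t_0$ such that

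$$(t_0/s)\,p_-\ge K,\qquad(t_0/s)^2\Pr[X\ge t_0]\ge K,$$

where $p_-=\Pr[X\le s]$.

*A band of nearly equal heavy weights.* Let $t_j=t_0(1+\zeta)^j$ for $j\ge0$. Since $\sum_j\frac\zeta2(1+\zeta)^{-j}\le1$, some $j$ satisfies

$$\Pr[t_j\le X<t_{j+1}]\ge\tfrac\zeta2(1+\zeta)^{-j}\Pr[X\ge t_0].$$

Let $t$ be the least support value in this band, and put $p_+=\Pr[t\le X<(1+\zeta)t]$. Then $(t/s)p_-\ge K$ and $(t/s)^2p_+\ge\zeta K/2$. A pair $s,t$ with these two properties can be found by trying all pairs of support values.

Put $\rho=\min\{t/s,KD\}$, where $D=D(F)$. Since $p_-$ and $p_+$ are at least $1/D$, we still have

$$\rho p_-\ge K,\qquad\rho^2p_+\ge\zeta K/2. \tag{11}$$

In particular $\rho\ge K>1$, so $s<t$.

*Placing the weights.* Put $\nu=\lfloor\zeta\rho/c^2\rfloor$. Then $cg\le\zeta\rho/(2c^2)\le\nu\le KD$. Build the frame of Lemma 5, which has polynomial size. Since $D$ divides $m$, there is a list of $m$ weights with distribution $F$. By (11),

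$$\frac{cg}{\nu^2}\le\frac{4c^5g}{\zeta^2\rho^2}=\frac{\zeta K}{2\rho^2}\le p_+,\qquad\frac{cg}{\nu}\le\frac{2c^3g}{\zeta\rho}\le\frac K\rho\le p_-.$$

We can therefore give the main constraints weights from $[t,(1+\zeta)t)$, and the border constraints weights at most $s$. All the remaining weights go to the outer constraints.

Put $U=tM$. The total weight of the border is at most

$$s\cdot\frac{cgm}{\nu}\le\frac t\rho\,c^2g\nu M\le\zeta gU.$$

The assignment of Lemma 5(ii) thus costs at most

$$(1+\zeta)U(\mathrm{unc}(G)+\lambda g)+\zeta gU\le U(\mathrm{unc}(G)+\lambda g+4\zeta g).$$

This proves (i). An assignment $z$ violates at most $\mathrm{cost}(z)/t$ main constraints, so Lemma 5(iii) gives (ii). □

# 7 Proofs of Theorems 4 and 5

*The algorithms.* Recall that $|F|\le2|I|$. On a min-dense family and for fixed $\epsilon$, the exponent in Theorem 2 is $O((\log|I|)^{1+\gamma})$ for every $\gamma>0$. The running time is therefore nearly polynomial.

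If $\kappa(F)=O((\log|F|)^{1-\gamma})$, the exponent is

$$O(K^{1+\gamma}\epsilon^{-5})=O\big((\log|I|)^{1-\gamma^2}\epsilon^{-5}\big).$$

By Young's inequality, this is at most $\log|I|$ plus a function of $\epsilon$. This proves Theorem 4(i). With Proposition 1 it also proves Theorem 5(i).

*A gap problem.* We use Dinur's nearly linear PCP theorem [Di07], followed by the linear-size reductions from MAX-3SAT to MAX-CUT [PY91]. Together they give constants $\gamma_0,c_0>0$ and a polynomial time map with the following property. A 3-CNF formula with $N$ clauses, $N$ large, is sent to a number $h$ and a simple graph $G$ with $g\le N(\log N)^{c_0}$ edges, such that:

- if the formula is satisfiable, then $\mathrm{unc}(G)\le h$;
- otherwise, $\mathrm{unc}(G)\ge h+\gamma_0g$.

(Multiple edges are removed by replacing every edge with a path of length 3, which preserves $\mathrm{unc}$.)

Put $\zeta=\gamma_0/3$ and $\epsilon_0=\gamma_0/12$. Apply Theorem 3 to $G$ and to any $F$ with $\kappa(F)\ge c_2g/\zeta^3$. A $(1+\epsilon_0)$-approximate solution of the resulting instance gives a cut leaving at most

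$$\mathrm{unc}(G)+\zeta g+4\epsilon_0g<\mathrm{unc}(G)+\gamma_0g$$

edges uncut. Comparing this number with $h+\gamma_0g$ decides the formula.

*Proof of Theorem 4(ii).* If $\mathcal F$ is not min-dense, there are $\gamma_1>0$ and $F_1,F_2,\ldots\in\mathcal F$ such that $\kappa_i=\kappa(F_i)\to\infty$ and $\log|F_i|\le\kappa_i^{1/(1+\gamma_1)}$.

Let $N_i$ be the largest $N$ with $c_2N(\log N)^{c_0}/\zeta^3\le\kappa_i$. Then $N_i=\kappa_i^{1-o(1)}$. Using $F_i$, the reduction sends formulas with $N_i$ clauses to instances with

$$\log|I|=O(\log|F_i|+\log N_i)=O\big(\kappa_i^{1/(1+\gamma_1)}\big).$$

Either of the running times in the statement would decide these formulas in randomized time $2^{N_i^{1-\gamma_2}}$, for some $\gamma_2>0$ and all large $i$.

Build $F_i$ into a circuit, amplify the success probability, and fix the random bits. The overhead is polynomial, so the resulting circuits contradict SH\*. □

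*Proof of Theorem 5(ii).* Proposition 1 supplies in polynomial time a member of the family with $\kappa(F)\ge c_2g/\zeta^3$ and $|F|$ polynomial in $g/\zeta$. A PTAS would therefore put 3SAT in $\mathcal{BPP}$.

For the last assertion we have $\lambda=0$. Let $G$ be any graph. We may assume that it is not bipartite, since that case is solved exactly. With $\zeta=1/g$ the construction is still polynomial, and

$$\mathrm{Opt}(I)\le U(\mathrm{unc}(G)+1)\le2U\,\mathrm{unc}(G).$$

By Theorem 3(ii), any approximation ratio for $I$ gives at most twice that ratio for $G$. □

# 8 Summary and Conclusions

For the basic dense minimization problems, the weight distribution acts through one number, its dispersion. Up to logarithmic factors, the dispersion bounds the exponent of an approximation scheme. Up to a constant factor, it is also the size of an arbitrary instance that the distribution can carry. For weights bounded below, the threshold lies at tail exponent 2, whereas any exponent above 1 suffices for MAX-CUT.

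Three questions remain open.

1. Theorem 4 characterizes nearly polynomial time under SH\*. What happens to strictly polynomial time when $\kappa(F)=(\log|F|)^{1\pm o(1)}$?
2. The algorithm allows any fixed alphabet, but the hardness proof is Boolean. Does it extend to all fragile predicates over larger alphabets, with permutations of the values in place of negations?
3. Does the dispersion also govern MIN-BISECTION? Lemma 2 uses the optimality of $z^*$ under changes of one variable, which the balance condition destroys.

# References

[AKK95] S. Arora, D. Karger and M. Karpinski, Polynomial Time Approximation Schemes for Dense Instances of NP-Hard Problems, *Proc. 27th ACM STOC (1995) 284–293.*

[BFK03] C. Bazgan, W. Fernandez de la Vega and M. Karpinski, Polynomial Time Approximation Schemes for Dense Instances of Minimum Constraint Satisfaction, *Random Structures and Algorithms 23 (2003) 73–91.*

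[CX26] Y. Cao and Y. Xu, Optimal Approximation for Constrained Correlation Clustering via Repulsion, *arXiv:2611.04784 (2026).*

[CFLL26] Y. Chae, C. Fan, D. Lee and E. Lee, Min-CSPs on Complete Instances III: Nearly Optimal Characterizations of Approximation for Symmetric CSPs, *arXiv:2611.13635 (2026).*

[Di07] I. Dinur, The PCP Theorem by Gap Amplification, *Journal of the ACM 54 (2007), Article 12.*

[FV96] W. Fernandez de la Vega, MAX-CUT has a Randomized Approximation Scheme in Dense Graphs, *Random Structures and Algorithms 8 (1996) 187–198.*

[FK97] W. Fernandez de la Vega and M. Karpinski, Polynomial Time Approximation of Dense Weighted Instances of MAX-CUT, *Technical Report TR-97-059 (1997).* Revised version in *Random Structures and Algorithms 16 (2000).*

[GG06] I. Giotis and V. Guruswami, Correlation Clustering with a Fixed Number of Clusters, *Theory of Computing 2 (2006) 249–266.*

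[GGR96] O. Goldreich, S. Goldwasser and D. Ron, Property Testing and its Connection to Learning and Approximation, *Proc. 37th IEEE FOCS (1996).*

[GS11] V. Guruswami and A. K. Sinop, Lasserre Hierarchy, Higher Eigenvalues, and Approximation Schemes for Graph Partitioning and Quadratic Integer Programming with PSD Objectives, *Proc. 52nd IEEE FOCS (2011) 482–491.*

[KS09] M. Karpinski and W. Schudy, Linear Time Approximation Schemes for the Gale-Berlekamp Game and Related Minimization Problems, *Proc. 41st ACM STOC (2009) 313–322.*

[KKMO07] S. Khot, G. Kindler, E. Mossel and R. O'Donnell, Optimal Inapproximability Results for MAX-CUT and Other 2-Variable CSPs?, *SIAM Journal on Computing 37 (2007) 319–357.*

[MS08] C. Mathieu and W. Schudy, Yet Another Algorithm for Dense Max Cut: Go Greedy, *Proc. 19th ACM-SIAM SODA (2008).*

[MIT26] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li and J. Lynch, ETH is Dead, Long Live SH, *arXiv:2611.02650 (2026).*

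[OA26] OpenAI, Constant-Factor Hardness of Min-UnCut, *Preprint, github.com/openai/math (2026).*

[PY91] C. H. Papadimitriou and M. Yannakakis, Optimization, Approximation, and Complexity Classes, *Journal of Computer and System Sciences 43 (1991) 425–440.*

[SH90] R. E. Stearns and H. B. Hunt III, Power Indices and Easier Hard Problems, *Mathematical Systems Theory 23 (1990) 209–225.*

# Appendix

**Proof of the Sampling Lemma (Lemma 3).**

*Truncation.* Put $p=\eta^2x^2/K$. By (2), $H(p)\le8\eta C$. Call a constraint *heavy* if its weight exceeds

$$\tau=\frac{8\eta C}{pm}=\frac{8KC}{\eta x^2m},$$

and *light* otherwise. Since $\tau\ge H(p)/(pm)\ge Q(1-p)$, the heavy constraints weigh at most $H(p)$ in total. If $h_v$ denotes the weight of those containing $v$, then

$$\sum_vh_v\le8r\eta C. \tag{12}$$

*Small degrees.* Put $d_0=\delta C/(2xn)$ and $B_0=\{v:d_v\le d_0\}$. Then $(xn/\delta)\,\mathrm{vol}(B_0)/C\le|B_0|/2$, so (5) gives

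$$|B_0|\le xn/\delta. \tag{13}$$

*An unbiased estimator.* Fix $v\in T$ and a value $a$. Let $S=\{u\ne v:z_u\ne y_u\}$, a subset of $T$. For $A\subseteq S$, let $y^A$ be obtained from $y$ by copying $z$ on $A$ and giving $v$ the value $a$. For $|A|\le r-1$, define

$$c_A=\sum_{\substack{e\text{ light}\\ e\supseteq A\cup\{v\}}}w_e\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\varphi_e(y^{A'}).$$

By Möbius inversion inside each constraint, $\sum_Ac_A$ is the contribution of the light constraints to $b_z(v,a)$. It is therefore within $h_v$ of $b_z(v,a)$.

For a sample $R$, put

$$\hat b=\sum_{A\subseteq S\cap R,\ |A|\le r-1}\pi^{-|A|}c_A.$$

This is computable in polynomial time from the restriction of $z$ to $R$, and $\mathbf E\hat b=\sum_Ac_A$.

*Its variance.* If $\pi=1$, the variance is 0. Otherwise $\pi n=k/x\ge1$, and

$$\mathrm{Var}\,\hat b=\sum_{A\cap A'\ne\emptyset}c_Ac_{A'}\big(\pi^{-|A\cap A'|}-1\big)\le\sum_{B\ne\emptyset}\pi^{-|B|}\Big(\sum_{A\supseteq B}|c_A|\Big)^2,$$

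where $B$ ranges over the subsets of $S$ of size at most $r-1$.

Let $W_B$ be the weight of the light constraints containing $B\cup\{v\}$. Then

$$\sum_{A\supseteq B}|c_A|\le3^rW_B,\qquad W_B=O(\tau m/n^{|B|+1}),\qquad\sum_BW_B\le2^rd_v.$$

Since $\pi n\ge1$, we have $\pi^{-|B|}W_B=O(\tau m/(\pi n^2))$ for every non-empty $B$. Consequently

$$\mathrm{Var}\,\hat b=O\Big(\frac{\tau m}{\pi n^2}\,d_v\Big)=O\Big(\frac K{\eta k}\,d_0d_v\Big)\le\frac{\eta^2d_0d_v}{16},$$

provided that the constant $c_1$ in the definition of $k$ is large enough.

*Medians.* Let $\bar d_v=\max\{d_v,d_0\}$. By Chebyshev's inequality,

$$\Pr\big[|\hat b-\mathbf E\hat b|>\eta\bar d_v\big]\le\frac{d_0}{16\bar d_v}.$$

Take the median of the $J$ independent copies of $\hat b$. It misses $\mathbf E\hat b$ by more than $\eta\bar d_v$ with probability at most

$$2^J\Big(\frac{d_0}{16\bar d_v}\Big)^{J/2}\le2^{-J}\frac{d_0}{\bar d_v}.$$

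Let $\tilde b(v,a)$ be the point of $[0,d_v]$ nearest to this median. Since $b_z(v,a)\in[0,d_v]$, this clipping does not increase the error. Define

$$\xi_v=\max\Big\{0,\ \max_a|\tilde b(v,a)-b_z(v,a)|-\eta d_v\Big\}.$$

If none of the $q$ medians at $v$ misses, the error is at most $h_v+\eta\bar d_v$. In every case it is at most $d_v$. Hence

$$\mathbf E\,\xi_v\le h_v+\eta d_0\mathbf 1[v\in B_0]+q2^{-J}d_0.$$

Sum over $T$. By (12), (13), the bound $|T|=O(Kxn)$, and $2^{-J}\le\eta/K$, each of the three terms contributes $O(\eta C)$. □
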